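\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{note}{Note}[section]

\begin{document}

\begin{center}
{\LARGE\bf The number of finite populations}\\[1ex]
{\LARGE\bf with a given distribution of the mean}\\[1ex]
{\LARGE\bf for samples of size two}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{1cm}
{\bf Abstract:}~~Let $\overline{X}$ be the mean of a sample of size two drawn without
replacement from a real population of size $N\geq 3$. Its distribution is known to
determine the population unless $N$ is a power of 2. How many populations can then share
one distribution is a problem going back to Selfridge and Straus (1958) and Gordon,
Fraenkel and Straus (1962). We prove that the number is never more than three, and that
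it can be three only if $N=8$, where this does occur, or $N=512$, which we leave
undecided. So the maximum is exactly two for every other power of 2.

The obstruction is arithmetic. Three populations of size $2^{r-1}$ give a three-term
identity between products of cyclotomic polynomials, and we show that this identity is
impossible if an odd prime divides the numerator of $B_r/r$, where $B_r$ is the $r$th
Bernoulli number.

\section{Introduction}

Let $X_1,\ldots,X_n$ be drawn at random without replacement from a population
$x_1,\ldots,x_N$. Values may be repeated, and their order is ignored. Set
$s_r=\sum_{i=1}^Nx_i^r$. The moments of the sample mean $\overline{X}$ are polynomials
in the $s_r$. Withers and Nadarajah (2014) table them up to order six. They also show
that the linear map taking products of population moments to the expectations of the
corresponding sample products is inverted by exchanging $n$ and $N$. We consider the
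nonlinear inversion problem: how far can the population be recovered from the sampling
distribution of $\overline{X}$ alone?

For $n=2$,
\begin{equation}
N(N-1)\,E(X_1+X_2)^r=(2N-2^r)\,s_r+\sum_{j=1}^{r-1}\binom{r}{j}s_js_{r-j}.
\label{mom}
\end{equation}
So $s_1,s_2,\ldots$ can be found in turn unless $N=2^{r-1}$ for some $r$. The exception
is visible in Appendix A of Withers and Nadarajah (2014): at $n=2$ their coefficient
$C_{1^r,r}$ reduces to $(N-2^{r-1})/\{2^{r-1}(N-1)\}$.

Call two populations of size $N$ {\it equivalent} if $\overline{X}$ has the same
distribution for both when $n=2$, that is, if they have the same sums $x_i+x_j$, $i<j$,
counted with multiplicity. Let $\nu(N)$ be the largest number of distinct, mutually
equivalent populations of size $N$.

The recovery problem was posed by Moser (1957). Selfridge and Straus (1958) showed that
$\nu(N)>1$ if and only if $N$ is a power of 2. From their work and that of Gordon,
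Fraenkel and Straus (1962) one has $\nu(4)=2$, $\nu(8)=3$ and $2\leq\nu(16)\leq3$.
Whether three equivalent populations exist for any $N>8$ is asked in Section C5 of Guy
(2004). See Fomin (2019) for a survey, and Bhargava (2026) and Sun (2026) for recent work
connected with the recovery problem. We know of no earlier bound on $\nu(N)$ that is
uniform in $N$, and of no power of 2 above 8 for which $\nu(N)$ had been found.

\begin{theorem}
\label{main}
Let $N\geq3$. Then $\nu(N)\leq3$, and $\nu(N)\leq2$ unless $N=8$ or $N=512$. So
\[
\nu(N)=\left\{
\begin{array}{cl}
1, & \mbox{if $N$ is not a power of $2$,}\\
2, & \mbox{if $N$ is a power of $2$ other than $8$ and $512$,}\\
3, & \mbox{if $N=8$,}
\end{array}\right.
\]
and $\nu(512)$ is $2$ or $3$.
\end{theorem}

We have not been able to decide between the two values for $N=512$. Note \ref{n512}
explains why this size escapes. Theorem \ref{main} also holds for populations of vectors
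and for samples of size $N-2$: see Note \ref{multi}. We make no claim for other sample
sizes.

Section 2 describes pairs of equivalent populations by cyclotomic polynomials. Section 3
states a theorem on such polynomials, Theorem \ref{cyc}. From it we deduce that four
equivalent populations never exist, and that three can exist only for $N=8$, 32, 128, 512
or 8192. Section 4 proves Theorem \ref{cyc}. Section 5 takes the argument to second order
and removes $N=32$, 128 and 8192. The numerical facts needed are in Appendix A.

The generating function identity in Section 2 is that of Lambek and Moser (1959), and
the consequences drawn there are not claimed as new; compare Boman and Linusson (1996).
That Bernoulli numbers occur in logarithmic derivatives of cyclotomic units goes back to
Kummer. The transform in Section 4 is modelled on the Iwasawa--Coleman comparison of
local and cyclotomic units, for which see Chapter 13 of Washington (1997). We do not use
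that theory. The outside results we use are Weierstrass division over $\mathbb{Z}_p$ and
the standard facts on Dirichlet $L$-functions stated in Section 4.

We write $\Phi_d$ for the $d$th cyclotomic polynomial, $v_p$ for the $p$-adic valuation,
and $[t^k]f$ for the coefficient of $t^k$ in $f(e^t)$. The Bernoulli numbers enter
through
\begin{equation}
\log\frac{\sinh(t/2)}{t/2}=\sum_{k=2,4,\ldots}\frac{B_k}{k}\,\frac{t^k}{k!}.
\label{bern}
\end{equation}

\section{Pairs of populations}

Here, we reduce to integer populations and find the form of an equivalent pair.

By (\ref{mom}) with $r=1$, equivalent populations have the same mean. Subtract it. The
values of finitely many populations then generate a group isomorphic to some
$\mathbb{Z}^g$. Choose a homomorphism from this group to $\mathbb{Z}$ that is one to one
on those values. The images are again distinct and equivalent, and have mean zero. So
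{\it from now on all populations consist of integers and have mean zero}.

Identify a population with the Laurent polynomial $A(z)=\sum_iz^{x_i}$. Then
\[
N(N-1)\,Ez^{X_1+X_2}=A(z)^2-A(z^2).
\]
So $A_1$ and $A_2$ are equivalent if and only if
\begin{equation}
D(z^2)=D(z)\,T(z),\quad\mbox{where } D=A_1-A_2,\ T=A_1+A_2.
\label{fe}
\end{equation}

Call a Laurent polynomial {\it cyclotomic} if it has the form
$D=\pm z^a\prod_d\Phi_d^{m_d}$ with all $m_d\geq0$. For $d>1$, $\Phi_d(1)$ is $p$ if $d$
is a power of a prime $p$, and is 1 otherwise. So the first nonzero Taylor coefficient
$c$ of $D(e^t)$ satisfies
\begin{equation}
v_p(c)=\sum_{s\geq1}m_{p^s}.
\label{val}
\end{equation}

\begin{lemma}
\label{pair}
Let $A_1\neq A_2$ be equivalent populations of size $N$. Then $D$ is cyclotomic, and
$N=2^{r-1}$, where $r$ is the order of the zero of $D$ at $z=1$. There are integers
$e_j$, almost all zero, such that
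\[
D(e^t)=\pm\prod_{j\geq1}\{2\sinh(jt/2)\}^{e_j},\qquad
T(e^t)=\prod_{j\geq1}\{2\cosh(jt/2)\}^{e_j}.
\]
Also, $T$ has no zero at a root of unity of odd order.
\end{lemma}
{\bf PROOF.} By (\ref{fe}), the finite set of nonzero roots of $D$ is closed under
squaring, so it consists of roots of unity. So $D$ is a constant $\gamma\neq0$ times a
monomial times a product of cyclotomic polynomials. Each $\Phi_d$ is a product of integer
powers of the $z^j-1$. Hence
\[
D(e^t)=\gamma e^{bt}\prod_j\{2\sinh(jt/2)\}^{e_j},\qquad
T(e^t)=e^{bt}\prod_j\{2\cosh(jt/2)\}^{e_j},
\]
with $\sum_je_j=r$. The mean is zero, so $b=0$. At $t=0$ we get $2N=2^r$. The top
coefficient of $T$ is 1, so the largest value in the two populations together occurs just
once. So $\gamma=\pm1$. Finally, if $\zeta$ has odd order, then $\zeta^2$ is conjugate
to $\zeta$. So $D$ vanishes to the same order at both, and $T(\zeta)\neq0$. $\Box$

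\begin{example}
\label{ex}
{\rm Take $D=(1-z)^r$ and $T=(1+z)^r$. Then $(T+D)/2$ and $(T-D)/2$ are distinct
populations of size $2^{r-1}$ satisfying (\ref{fe}). So $\nu(2^{r-1})\geq2$. The three
populations
\[
\{\pm1,\pm9,\pm15,\pm19\},\quad\{\pm2,\pm6,\pm12,\pm22\},\quad\{\pm3,\pm7,\pm13,\pm21\},
\]
quoted by Guy (2004), all have the positive pair sums 4, 6, 8, 10, 10, 14, 16, 18, 20,
24, 28, 34. So $\nu(8)\geq3$. $\Box$}
\end{example}

\begin{note}
\label{multi}
{\rm The reduction to integers applies unchanged to populations in $\mathbb{R}^q$. So
$\nu(N)$ is the same for multivariate populations. A sample of size $N-2$ is the
complement of one of size two, and the distribution of its mean gives the population
total. So $n=N-2$ leads to the same equivalence as $n=2$. $\Box$}
\end{note}

\section{Three and four populations}

Here, we prove Theorem \ref{main} apart from three values of $N$.

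Call $R\in\mathbb{Q}(z)$ {\it balanced} if $R(1)=1$, if $R$ has no zero or pole at a root
of unity of odd order, and if
\begin{equation}
R(e^t)=\prod_{j\geq1}\{2\sinh(jt/2)\}^{f_j}
\label{bal}
\end{equation}
for integers $f_j$, almost all zero. The $f_j$ are determined by $R$, and
\begin{equation}
\sum_{j:\,d\mid j}f_j=0\quad\mbox{for every odd } d,
\label{sumf}
\end{equation}
since this sum is the order of $R$ at a primitive $d$th root of unity. In particular,
$R(e^t)$ is even. The balanced functions form a group under multiplication. By Lemma
\ref{pair}, the ratio of two polynomials $T$ belonging to the same $N$ is balanced.

\begin{theorem}
\label{cyc}
Suppose that $R$ is balanced and $R-1=D/T$, where $D$ is cyclotomic and $T$ is a Laurent
polynomial with integer coefficients such that $T(1)$ is a power of $2$. Then the order
of the zero of $D$ at $z=1$ is $2$, $4$, $6$, $8$, $10$ or $14$.
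\end{theorem}

The proof is in Section 4.

\begin{theorem}
\label{five}
Let $N\geq3$. If there are three distinct equivalent populations of size $N$, then $N$ is
$8$, $32$, $128$, $512$ or $8192$. There are never four.
\end{theorem}
{\bf PROOF.} Write $N=2^{r-1}$, so $r\geq3$. Given three populations, apply Theorem
\ref{cyc} to
\[
\frac{A_1+A_2}{A_1+A_3}-1=\frac{A_2-A_3}{A_1+A_3}.
\]
This gives $r\in\{4,6,8,10,14\}$, which is the first assertion. Given four, apply it also
to
\[
\frac{(A_1+A_2)(A_3+A_4)}{(A_1+A_3)(A_2+A_4)}-1=
\frac{(A_1-A_4)(A_3-A_2)}{(A_1+A_3)(A_2+A_4)}.
\]
Now $2r$ must be in the list as well, so $r=4$ and $N=8$.

It remains to show that $\nu(8)\leq3$. This is known, but the proof is short. In a class
of three or more, each population is symmetric about zero, since
$2A_1=(A_1+A_2)+(A_1+A_3)-(A_2+A_3)$ and each bracket is symmetric by Lemma \ref{pair}.
Write it as $\{\pm a_1,\ldots,\pm a_4\}$ with $a_1\geq\cdots\geq a_4\geq0$. The two
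largest pair sums are $u=a_1+a_2$ and $v=a_1+a_3$. The third is the largest of
\[
b_1=a_2+a_3,\quad b_2=a_1+a_4,\quad b_3=a_1-a_4.
\]
Also $\sum b_i=u+v$ and $\sum b_i^2=s_2-(u-v)^2$, and $s_2$ is given by (\ref{mom}). So
the pair sums determine $b_1,b_2,b_3$ up to order. Once we know which of them is $b_1$,
we have $a_1=(u+v-b_1)/2$, $a_2=u-a_1$, $a_3=v-a_1$ and $a_4=|b_2-b_3|/2$. So there are
at most three populations. $\Box$

\section{Proof of the cyclotomic theorem}

Here, we attach to each balanced $R$ a $p$-adic power series $R^*$. It has integral
coefficients, and $R^*-1$ inherits the zeros of $R-1$ at roots of unity of $p$-power
order. But its first nonconstant coefficient is that of $R$ divided by a Bernoulli
number.

Fix an odd prime $p$. Set $u=z-1$ and $\partial=z\,d/dz$. For $R$ as in (\ref{bal}), set
\[
h(z)=\frac12\sum_jf_j(z^j+z^{-j}),\qquad
H(z)=\sum_{i\geq0}p^{-i}h\bigl(z^{p^i}\bigr).
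\]
By (\ref{sumf}) with $d=1$, $h$ is divisible by $u^2$ in $\mathbb{Z}_p[z,z^{-1}]$. On
each $p$-adic disc $|u|\leq\delta<1$ we have $|z^{p^i}-1|=O(p^{-i})$, so the series for
$H$ converges uniformly there. So $H$ is analytic for $|u|<1$, and lies in
$u^2\mathbb{Q}_p[[u]]$. Define
\[
R^*=\exp H\in1+u^2\mathbb{Q}_p[[u]].
\]
Then $(R_1R_2)^*=R_1^*R_2^*$ and $R^*(z^{-1})=R^*(z)$. Only even powers of $t$ occur in
$\log R(e^t)$ and $\log R^*(e^t)$. By (\ref{bern}), for even $k\geq2$,
\begin{equation}
[t^k]\log R^*=\frac{[t^k]\log R}{\ell_k},\quad\mbox{where }
\ell_k=(1-p^{k-1})\frac{B_k}{k}.
\label{coef}
\end{equation}

The first lemma is a form of the Dieudonn\'e--Dwork lemma.

\begin{lemma}
\label{dwork}
$R^*\in\mathbb{Z}_p[[u]]$.
\end{lemma}
{\bf PROOF.} We have $H(z^p)=pH(z)-ph(z)$. So
\[
R^*(z^p)=R^*(z)^p\exp(-ph),\qquad \exp(-ph)\in1+pu\mathbb{Z}_p[[u]].
\]
Let $k\geq2$, and write $R^*=G+au^k+\cdots$, where $G$ has degree below $k$ in $u$.
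Suppose that $G$ has coefficients in $\mathbb{Z}_p$. Comparing coefficients of $u^k$
shows that $(p^k-p)a$ is the coefficient of $u^k$ in $G(z)^p\exp(-ph)-G(z^p)$. This
series is divisible by $p$. So $a\in\mathbb{Z}_p$, and the lemma follows by induction.
$\Box$

\medskip
So $R^*$ converges for $|u|<1$, and its $p$-adic logarithm there is $H$.

We need these facts about the Dirichlet series $L(w,\chi)$ of a character $\chi$ modulo
$p^s$; see Chapter 4 of Washington (1997).
\begin{itemize}
\item[(L1)] $L(1,\chi)\neq0$ if $\chi$ is not principal. If $\chi$ is principal, then
$L(w,\chi)$ has a pole at $w=1$.
\item[(L2)] $L(1-k,\chi)\neq0$ if $k\geq1$ and $\chi(-1)=(-1)^k$.
\end{itemize}
A nonprincipal character modulo $p^s$ has the same $L$-series as its primitive
character. For the principal character, $k$ is even and the value in (L2) is $-\ell_k$.

\begin{lemma}
\label{zeros}
Let $s,m\geq1$. If $R-1$ vanishes to order at least $m$ at the primitive $p^s$th roots of
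unity, then so does $R^*-1$.
\end{lemma}
{\bf PROOF.} Let $\zeta$ be such a root. Fix $k$ with $0\leq k<m$, and set
$h_k=\partial^kh$. Then $\partial^kH(\zeta)=g(1-k,\zeta)$, where
\[
g(w,\zeta)=\sum_{i=0}^{s-1}p^{-iw}h_k\bigl(\zeta^{p^i}\bigr)
+\frac{p^{-sw}}{1-p^{-w}}\,h_k(1).
\]
For $k\leq1$ we have $h_k(1)=0$, and the last term is omitted. We show that
$g(1-k,\zeta)=0$. This is an identity in $\mathbb{Q}(\zeta)$, so we may prove it with
$\zeta$ complex.

For ${\rm Re}\,w>1$, set
\[
Z(w,\zeta)=\sum_{a\geq1}h_k(\zeta^a)a^{-w}=\sum_{a\geq1,\ p\nmid a}g(w,\zeta^a)a^{-w}.
\]
For each character $\chi$ modulo $p^s$, summing over the units $b$ modulo $p^s$ gives
\begin{equation}
\sum_b\overline{\chi}(b)Z(w,\zeta^b)=L(w,\chi)\sum_b\overline{\chi}(b)g(w,\zeta^b).
\label{char}
\end{equation}
We continue this analytically to $w=1-k$. With ${\rm Li}_w(\xi)=\sum_a\xi^aa^{-w}$,
\[
Z(w,\zeta)=\frac12\sum_jf_jj^k\left\{{\rm Li}_w(\zeta^j)+(-1)^k{\rm Li}_w(\zeta^{-j})\right\}.
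\]
For a root of unity $\xi\neq1$, ${\rm Li}_w(\xi)$ is entire, and ${\rm Li}_{1-k}(\xi)$ is
the $k$th derivative of $-\log(1-\xi e^t)$ at $t=0$. Also ${\rm Li}_{1-k}(1)=-B_k/k$ for
even $k\geq2$. We compare these values with
\[
R(z)^2=\prod_j\{(1-z^j)(1-z^{-j})\}^{f_j}.
\]

Suppose that $k\geq1$, and put $z=\zeta e^t$. The factors with $\zeta^j=1$ vanish at
$t=0$, but their powers of $t$ cancel by (\ref{sumf}), and what is left of them is given
by (\ref{bern}). So
\[
Z(1-k,\zeta)=-\left.\frac{d^k}{dt^k}\log R(\zeta e^t)\right|_{t=0}=0.
\]
The same holds at each $\zeta^b$. By (\ref{char}) and (L2),
\begin{equation}
\sum_b\overline{\chi}(b)g(1-k,\zeta^b)=0
\label{orth}
\end{equation}
if $\chi(-1)=(-1)^k$. For the other characters (\ref{orth}) holds because
$g(w,\zeta^{-1})=(-1)^kg(w,\zeta)$.

Suppose that $k=0$. The terms of $Z$ with $\zeta^j=1$ cancel by (\ref{sumf}), so $Z$ is
entire. Since $R(\zeta^b)=1$,
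\[
Z(1,\zeta^b)=-\sum_{j:\,p^s\nmid j}f_j\log|1-\zeta^{bj}|=\sum_{j:\,p^s\mid j}f_j\log j,
\]
which does not depend on $b$. So at $w=1$ the left side of (\ref{char}) is finite, and is
zero unless $\chi$ is principal. By (L1), (\ref{orth}) again holds for every $\chi$.

In both cases, orthogonality of characters gives $g(1-k,\zeta)=0$. Returning to $p$-adic
$\zeta$, we have shown that $H=\log R^*$ vanishes to order at least $m$ at $\zeta$. Now
$R^*(\zeta)$ is a principal unit of $\mathbb{Q}_p(\zeta)$ with logarithm zero. So it is a
root of unity of $p$-power order, and hence a power of $\zeta$. It is fixed by the
automorphism $\zeta\mapsto\zeta^{-1}$, and $p$ is odd. So $R^*(\zeta)=1$, and $R^*-1$
vanishes at $\zeta$ to the same order as $H$. $\Box$

\begin{lemma}
\label{div}
Let $D$ be cyclotomic, with a zero of order $\rho$ at $z=1$. Suppose that
$\Theta\in\mathbb{Z}_p[[u]]$ vanishes to at least the order of $D$ at $z=1$ and at every
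root of unity of $p$-power order. Then $v_p([t^\rho]\Theta)\geq v_p([t^\rho]D)$.
\end{lemma}
{\bf PROOF.} The polynomial $P=u^\rho\prod_{s\geq1}\Phi_{p^s}^{m_{p^s}}$ is monic, and is
a power of $u$ modulo $p$. By Weierstrass division, $\Theta=P\Psi+S$, where
$\Psi\in\mathbb{Z}_p[[u]]$ and $S$ is a polynomial of lower degree than $P$. As $S$ has
all the zeros of $P$, $S=0$. Now use $\Phi_{p^s}(1)=p$ and (\ref{val}). $\Box$

\medskip
\noindent{\bf PROOF OF THEOREM \ref{cyc}.} Let $\rho$ be the order, and set
$c=[t^\rho]D$. Since $R(e^t)$ is even and $R(1)=1$, $\rho$ is even and positive. Let $p$
be any odd prime. As $p\nmid T(1)$, no $\Phi_{p^s}$ divides $T$. So $R-1$ and $D$ vanish
to the same order at each root of unity of $p$-power order. By (\ref{coef}),
\[
R^*(e^t)-1=\frac{c}{T(1)\ell_\rho}\,t^\rho+\cdots.
\]
By Lemmas \ref{dwork} and \ref{zeros}, Lemma \ref{div} applies to $\Theta=R^*-1$. It
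gives $v_p(\ell_\rho)\leq0$. So no odd prime divides the numerator of $B_\rho/\rho$. By
Appendix A, $\rho$ is 2, 4, 6, 8, 10 or 14. $\Box$

\section{The sizes 32, 128 and 8192}

Here, we finish the proof of Theorem \ref{main}. For $r=6$, 8 and 14 the numerator of
$B_r/r$ is $\pm1$, so we bring in $B_{2r}$. Appendix A gives, for each of these $r$, an
odd prime $p$ such that
\begin{itemize}
\item[(a)] $p$ divides the numerator of $B_{2r}/(2r)$;
\item[(b)] $p$ does not divide $2^{2r}-1$;
\item[(c)] the group generated by $2$ and $-1$ modulo $p$ has at least $N=2^{r-1}$
elements.
\end{itemize}
Suppose that $A_1,A_2,A_3$ are distinct equivalent populations of size $N$. For $(i,j,l)$
a cyclic permutation of $(1,2,3)$, set
\[
D_i=A_j-A_l,\quad T_i=A_j+A_l,\quad R_i=T_i/T_3,\quad c_i=[t^r]D_i.
\]
Then $\sum D_i=0$, $\sum c_i=0$, each $R_i$ is balanced, $R_3=1$, and
\begin{equation}
R_l/R_j-1=D_i/T_j,\qquad R_1-1=D_2/T_3,\qquad R_2-1=-D_1/T_3.
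\label{rel}
\end{equation}
We shall apply Lemma \ref{div} to $D=D_1D_2D_3$ and
\[
\Theta=D_1R_1^*+D_2R_2^*+D_3R_3^*\in\mathbb{Z}_p[[u]].
\]
The common zeros of the $D_i$ need separate attention. The determinant argument below is
a standard proof of Chebotar\"ev's theorem on roots of unity; see Stevenhagen and Lenstra
(1996) for that theorem.

\begin{lemma}
\label{rat}
Let $\zeta$ be a primitive $p^s$th root of unity, $s\geq1$, at which all three $D_i$
vanish. Then they vanish to the same order $m$, and
\[
(D_1/D_2)(\zeta e^t)=\lambda+O(t^m)
\]
for a rational number $\lambda$.
\end{lemma}
{\bf PROOF.} Let $m_i$ be the order of $D_i$ at $\zeta$, and set
$a_i=\partial^{m_i}D_i$. All the $T_i(\zeta)$ equal $2A_1(\zeta)$. So by (\ref{fe}),
\[
2^{m_i}a_i(\zeta^2)=2A_1(\zeta)\,a_i(\zeta).
\]
The nonzero numbers $a_i(\zeta^2)$ and $a_i(\zeta)$ are conjugate. Taking norms to
$\mathbb{Q}$ shows that $m_i=m$ does not depend on $i$.

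Write $(D_1/D_2)(\zeta e^t)=\sum_k\lambda_k(\zeta)t^k$. By (\ref{fe}) and (\ref{rel}),
\[
(D_1/D_2)(\zeta^2e^{2t})=(D_1/D_2)(\zeta e^t)\,\{1+O(t^m)\}.
\]
So $2^k\lambda_k(\zeta^2)=\lambda_k(\zeta)$ for $k<m$. For $0<k<m$, taking norms gives
$\lambda_k(\zeta)=0$. For $k=0$ we see that $\lambda=\lambda_0(\zeta)$ is fixed by
$\zeta\mapsto\zeta^2$. It is also fixed by $\zeta\mapsto\zeta^{-1}$, since $D_1/D_2$ is
unchanged by $z\mapsto z^{-1}$. So
\begin{equation}
a_1(\zeta^b)-\lambda a_2(\zeta^b)=0
\label{van}
\end{equation}
for all $b$ in the group generated by $2$ and $-1$ modulo $p^s$.

In a vanishing integer combination of $1,\zeta,\ldots,\zeta^{p^s-1}$, the coefficients
are constant on each residue class of exponents modulo $p^{s-1}$. So unless they are all
zero, at least $p$ of them have the same sign. By (c), $N<p$. So
$A_1(\zeta)=A_2(\zeta)=A_3(\zeta)$ implies that the three populations coincide modulo
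$p^s$. Let $\xi_1,\ldots,\xi_K$ be the distinct values of $\zeta^x$ on them, so that
$K\leq N$. Then $a_i(\zeta^b)=\sum_{k=1}^K\alpha_{ik}\xi_k^b$ for integers $\alpha_{ik}$
not depending on $b$.

By (c), (\ref{van}) holds for positive integers $b_1<\cdots<b_K$ that are distinct modulo
$p$. Now
\[
\det\bigl(\xi_k^{b_j}\bigr)=S(\xi_1,\ldots,\xi_K)\prod_{j<k}(\xi_k-\xi_j),
\]
where $S$ is a Schur polynomial. It has integer coefficients, and
$S(1,\ldots,1)=\prod_{j<k}(b_k-b_j)/(k-j)$ is prime to $p$. Each $\xi_k$ is 1 modulo the
prime $1-\zeta$ above $p$, so the determinant is not zero. Hence
$\alpha_{1k}=\lambda\alpha_{2k}$ for all $k$. Some $\alpha_{2k}$ is nonzero, so $\lambda$
is rational. $\Box$

\begin{lemma}
\label{thz}
At each root of unity $\zeta\neq1$ of $p$-power order, $\Theta$ vanishes to at least the
order of $D_1D_2D_3$.
\end{lemma}
{\bf PROOF.} Since $\sum D_i=0$, none, one or all three of the $D_i$ vanish at $\zeta$.
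Suppose that only $D_i$ does, to order $m$. We have
\[
\Theta=D_i(R_i^*-R_l^*)+D_j(R_j^*-R_l^*).
\]
By (\ref{rel}) and Lemma \ref{zeros}, $R_l^*/R_j^*-1$ vanishes to order at least $m$. So
$\Theta$ does too.

Suppose that all three vanish. Take $m$ and $\lambda=a/b$ from Lemma \ref{rat}, with $a$
and $b$ integers, and put $z=\zeta e^t$. By (\ref{rel}), $R_1-1$ and $R_2-1$ are
$O(t^m)$, and $D_1(R_1-1)+D_2(R_2-1)=0$. So
\[
a(R_1-1)+b(R_2-1)=O(t^{2m}),\quad\mbox{that is,}\quad R_1^aR_2^b-1=O(t^{2m}).
\]
Apply Lemma \ref{zeros} to $R_1$, $R_2$ and $R_1^aR_2^b$. This shows that $R_1^*-1$ and
$R_2^*-1$ are $O(t^m)$, and that $a(R_1^*-1)+b(R_2^*-1)=O(t^{2m})$. So
\[
\Theta=D_2\left[\{\lambda+O(t^m)\}(R_1^*-1)+(R_2^*-1)\right]=O(t^{3m}).\ \Box
\]

\begin{lemma}
\label{th1}
Set $\gamma_k=(2^k-1)/\ell_k$ for even $k\geq2$, and $\kappa=2^r(2^r-1)$. Then
\[
\Theta(e^t)=\frac{c_1c_2c_3}{2\kappa^2}
\left(\gamma_{2r}-2\gamma_r-\gamma_r^2\right)t^{3r}+O(t^{3r+1}).
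\]
\end{lemma}
{\bf PROOF.} Set
\[
y_i(t)=\log\frac{c_3D_i(e^t)}{c_iD_3(e^t)}=\sum_{k=2,4,\ldots}y_{ik}t^k.
\]
By (\ref{fe}), $y_i(2t)-y_i(t)=\log R_i(e^t)$. So by (\ref{rel}), $y_{ik}=0$ for $k<r$,
and
\[
y_{1r}=c_2/\kappa,\quad y_{2r}=-c_1/\kappa,\quad y_{3r}=0,\quad
Q:=\sum_ic_iy_{ir}^2=-c_1c_2c_3/\kappa^2.
\]
The identity $\sum D_i=0$ reads $\sum c_i\exp y_i=0$. Comparing coefficients,
\[
\sum_ic_iy_{ik}=0\ \mbox{ for }k<2r,\qquad \sum_ic_iy_{i,2r}=-Q/2.
\]
By (\ref{coef}), $\log R_i^*(e^t)=\sum_k\gamma_ky_{ik}t^k$. So
\begin{align*}
\Theta(e^t)&=\frac{D_3(e^t)}{c_3}\sum_ic_i\exp\Bigl\{\sum_k(1+\gamma_k)y_{ik}t^k\Bigr\}\\
&=\frac{Q}{2}\left\{(1+\gamma_r)^2-(1+\gamma_{2r})\right\}t^{3r}+O(t^{3r+1}).\ \Box
\end{align*}

\noindent{\bf PROOF OF THEOREM \ref{main}.} By Lemma \ref{pair}, Example \ref{ex} and
Theorem \ref{five}, it remains to exclude three populations for $r=6$, 8 and 14. Suppose
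that they exist. By Lemmas \ref{thz} and \ref{th1}, Lemma \ref{div} applies with
$\rho=3r$, and gives $v_p([t^{3r}]\Theta)\geq v_p(c_1c_2c_3)$. By (b), $p\nmid2\kappa$.
So
\[
v_p(\gamma_{2r}-2\gamma_r-\gamma_r^2)\geq0.
\]
But $v_p(\gamma_r)\geq0$, since the numerator of $B_r/r$ is $\pm1$, while
$v_p(\gamma_{2r})<0$ by (a) and (b). This is a contradiction. $\Box$

\begin{note}
\label{n512}
{\rm For $N=512$ we have $r=10$, and the numerator of $B_{20}/20$ is $-283\cdot617$. Both
primes satisfy (a) and (b), but neither satisfies (c). Condition (c) was used only at
common zeros of the $D_i$. So three equivalent integer populations of size 512 would have
such a zero for $p=617$, and hence, as $512<617$, would coincide modulo 617. We do not
know whether they exist. $\Box$}
\end{note}

\section*{Appendix A}

Here, we give the numerical facts used in Sections 4 and 5. The first values of $B_k/k$
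are
\[
\begin{array}{c|cccccccc}
k&2&4&6&8&10&12&14&16\\ \hline
\rule{0pt}{3ex}B_k/k&\frac1{12}&-\frac1{120}&\frac1{252}&-\frac1{240}&\frac1{132}&
-\frac{691}{32760}&\frac1{12}&-\frac{3617}{8160}
\end{array}
\]
For even $k\geq18$, $|B_k|/k>2(k-1)!/(2\pi)^k>1$. By the von Staudt--Clausen theorem the
numerator of $B_k$ is odd. So for even $k\geq2$, an odd prime divides the numerator of
$B_k/k$ unless $k$ is 2, 4, 6, 8, 10 or 14.

The primes for Section 5 are as follows.

\medskip
\noindent $r=6$, $N=32$: take $p=691$, so $p-1=30\cdot23$. Since $p$ does not divide
$2^{30}-1=3^2\cdot7\cdot11\cdot31\cdot151\cdot331$, the order of 2 modulo $p$ is a
multiple of 23. So (b) holds, and the group in (c) has at least 46 elements.

\medskip
\noindent $r=8$, $N=128$: take $p=3617$, so $p-1=32\cdot113$. Since $p$ does not divide
$2^{32}-1=3\cdot5\cdot17\cdot257\cdot65537$, the order of 2 is a multiple of 113. So (b)
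holds, and the group in (c) has at least 226 elements.

\medskip
\noindent $r=14$, $N=8192$: here $B_{28}/28=-9349\cdot362903/3480$. Take $p=362903$, so
$p-1=2\cdot421\cdot431$. Modulo $p$,
\[
2^{105}\equiv5335,\quad2^{210}\equiv155791,\quad2^{421}\equiv128985,\quad
2^{431}\equiv346851.
\]
Neither of the last two is $\pm1$, so the order of 2 is a multiple of
$421\cdot431=181451$. So (b) and (c) hold.

\end{document}
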